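\documentclass{llncs}

\usepackage{amsmath,amssymb,array}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\bhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ihdr}[1]{\medskip\noindent\textit{#1.}}
\newcommand{\len}{\lambda}
\newcommand{\bset}{\{0,1\}}
\newcommand{\tmin}{t_{ab}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Tps}{\mathsf{T}}

\title{Multipath Communication with Perfect Secrecy:\\ When the Eavesdropper Hears More than the Receiver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the multipath setting of Ahmadi and Safavi-Naini, a sender Alice, a receiver Bob and a passive, computationally unbounded eavesdropper Eve access at most $t_a$, $t_b$ and $t_e$ of $n$ paths. They may change paths after every interval of $\len$ bits, and there is no shared key. If $t_e\ge t_b$, then with positive probability Eve observes everything that Bob ever receives or sends, and the known protocols for this range leak information. We show that the leakage can be made exactly zero. Transmission with Shannon's perfect secrecy and vanishing decoding error is possible if and only if $t_e<t_a$, even when Bob has a single path. For $t_b\le t_e<t_a$, three rounds are necessary and sufficient, and the number of intervals per message bit is polynomial in $t_e$ provided $2^\len>t_e$.

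In the same range, for a sender with full access ($t_a=n$), we determine the limiting capacity. It never exceeds $\kappa=\log\big(\binom{t_a}{t_b}/\binom{t_e}{t_b}\big)$ bits per interval, and it converges to $\kappa$ as $\len\to\infty$. For a sender with partial access, $\kappa$ is still achievable in the limit and the capacity is at most $\kappa+4t_b$, whatever the value of $n$. Finally, we characterize the finite memoryless wiretap channels, with conditionally independent outputs and public discussion, over which perfect secrecy with vanishing error is possible.
\end{abstract}
\keywordname\ Secure message transmission, perfect secrecy, multipath communication, bounded indistinguishability

\section{Introduction}
A message is perfectly secret if the distribution of what an eavesdropper sees does not depend on it at all. Without a shared key, the usual way to achieve this is to split the message into shares and send them along disjoint paths \cite{DDWY93}. The receiver collects enough shares to recover the message and the eavesdropper does not. The method relies on the receiver being better connected than the eavesdropper. For a small device under surveillance, the opposite is more likely.

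Ahmadi and Safavi-Naini \cite{AS14} introduced a model in which all three parties have limited access. There are $n$ paths, and in each time interval Alice, Bob and Eve use at most $t_a$, $t_b$ and $t_e$ of them. They showed that private message transmission (PMT) with no error and no leakage requires $t_e<\min(t_a,t_b)$. They also showed that with a small error \emph{and} a small leakage, interaction extends the range to $t_e<n$.

This leaves open whether the leakage is needed. There is a natural reason to think that it is. When $t_e\ge t_b$, Eve may by luck occupy Bob's paths throughout the protocol. She then holds every packet that he has received or sent, and these packets let him decode. One would expect this event to put a positive lower bound on the leakage. In this paper we prove that it does not, and we show that its probability governs the \emph{rate} of perfectly secret communication.

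\subsection{Our work: perfect secrecy in the multipath setting}
We study \emph{perfectly secret (PS)-PMT}, in which the leakage is zero and the decoding error tends to zero. As in \cite{AS14}, Eve is passive, one party speaks in each interval according to a public schedule, and a path carries $\len$ bits per interval. Eve may choose her paths adaptively. The \emph{PS-capacity} $\Tps$ is the largest achievable number of message bits per interval.

\bhdr{A first example}
Let $n=t_a=2$ and $t_b=t_e=\len=1$. Alice sends the pair $x=00,01,10,11$ with probability $\frac6{14},\frac3{14},\frac3{14},\frac2{14}$, respectively. Bob listens to a random path. He publicly accepts with probability $1$ if he hears $1$, and with probability $\frac13$ if he hears $0$. Given acceptance, $x$ is uniform, so $K=x_1\oplus x_2$ is independent of whichever bit Eve heard. Yet Bob's bit equals $K$ with probability $\frac14(1+\frac34+\frac34+0)=\frac58$. Using $K$ as a one-time pad gives a noisy channel to Bob that leaks nothing, and an error-correcting code removes the noise. Half of the time Eve has listened to Bob's path, but she does not know when.

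\bhdr{Connectivity}
PS-PMT is possible if and only if $t_e<t_a$ (Theorem~\ref{thm-conn}). The receiver's connectivity plays no role. When $t_b\le t_e<t_a$, three rounds are necessary and sufficient. If also $2^\len>t_e$, a message bit costs a number of intervals polynomial in $t_e$, even if Eve hears all but one of Alice's paths and Bob hears only one. Table~\ref{tab-conn} places the condition among those of \cite{AS14}.

\begin{table}
\centering
\caption{Connectivity conditions for PMT. The constructions of \cite{AS14} assume that $\len$ is not too small. The middle row holds for every $\len\ge1$.}\label{tab-conn}
\begin{tabular}{|c|c|c|c|}
\hline
~Error~ & ~Leakage~ & ~Two-way PMT is possible iff~ & ~Source~\\
\hline
$0$ & $0$ & $t_e<\min(t_a,t_b)$ & \cite{AS14}\\
$\to0$ & $0$ & $t_e<t_a$ & ~Theorem~\ref{thm-conn}~\\
$\to0$ & $\to0$ & $t_e<n$ & \cite{AS14}\\
\hline
\end{tabular}
\end{table}

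\bhdr{Capacity}
Our main result (Theorem~\ref{thm-cap}) concerns the new range $t_b\le t_e<t_a$. Define
\begin{equation}\label{eq-kappa}
\kappa=\log\frac{\binom{t_a}{t_b}}{\binom{t_e}{t_b}} .
\end{equation}
If Alice has full access, that is $t_a=n$, then
\[
\Tps\le\kappa\ \text{ for every }\len,\qquad\text{and}\qquad \lim_{\len\to\infty}\Tps=\kappa .
\]
The upper bound holds for any number of rounds. Here $2^{-\kappa}$ is the probability that a random choice of Eve's paths covers Bob's paths. So the secrecy available is Eve's uncertainty about \emph{where} Bob listens, and with long packets all of it can be used. For $t_b=1$ the limit is $\log(n/t_e)$. If $t_a<n$, then $\kappa$ remains achievable as $\len\to\infty$, and $\Tps\le\kappa+4t_b$ for all $n$ and $\len$. We do not determine the exact limit in that case.

\bhdr{Approach}
Alice prepares a long table of (tag, value) pairs and masks it. Bob can open one entry of his choice, while Eve obtains information about only a few entries at a time. Bob announces the tag of his entry, and Alice encrypts with a key attached to that tag. Almost every tag occurs once, next to its key. A few tags occur many times, mostly next to wrong values. These repeated tags are a small source of error for Bob. But when Eve finds the announced tag in one of her own entries, a repeated tag is the likely explanation. We choose the multiplicities so that the two explanations balance exactly.

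The upper bounds rest on a linearity property. Under perfect secrecy, every real linear combination of Eve's tests has an expectation that is independent of the message, even if she could not carry out that combination. We build such combinations that imitate Bob.

\bhdr{Other channels}
The first example is an instance of a general criterion (Theorem~\ref{thm-general}). Consider finite memoryless channels with conditionally independent outputs and public discussion. Perfect secrecy with vanishing error is possible exactly when the \emph{algebra} generated by Bob's likelihood functions is not contained in the \emph{linear span} of Eve's.

\subsection{Related work}

\subsubsection{Secure message transmission}
Dolev et al.\ \cite{DDWY93} introduced transmission over partly corrupted wires. Perfect privacy with a small failure probability is a standard requirement in that literature \cite{FW00,DW02}. With an active adversary and a public channel, three rounds can also be necessary \cite{SJST09}. In these works the receiver reads every wire that reaches him. The model we use, and the closest results, are those of \cite{AS14}. That paper defines perfect secrecy separately from perfect reliability, but its bound for zero leakage assumes zero error, and its scheme for $t_e\ge t_b$ has positive leakage.

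\subsubsection{Secrecy from interaction}
Maurer \cite{Ma93} and Ahlswede and Csisz\'ar \cite{AC93} showed that public discussion can defeat an eavesdropper with a better channel, with leakage that vanishes in the limit. Letting Bob publicly accept or reject is the idea of Maurer's advantage distillation. Lai, El Gamal and Poor \cite{LGP08} obtain zero leakage when the receiver's signal is physically added to what Eve hears, which is not possible here. Rassouli, Rosas and G\"und\"uz \cite{RRG19} give a null-space condition for a random variable to be correlated with a target while exactly independent of each of several observations. We use their perturbation step in Theorem~\ref{thm-general}. Their condition involves no interaction, and it fails for Bob's and Eve's observations when $t_b\le t_e$.

\subsubsection{Bounded indistinguishability}
Bogdanov et al.\ \cite{BIVW16} connected secret sharing with dual polynomials for approximate degree; see also \cite{BMTW19}. Our Lemma~\ref{lem-moments} is a known object of this kind, namely \v{S}palek's dual polynomial for OR \cite{Sp08} with the rescaled nodes of Bun and Thaler \cite{BT15}. In those secret sharing schemes, reconstruction reads more shares than the adversary holds. In ours, Bob reads one entry and speaks once. Our masks for long packets are built from a random list-recoverable code \cite{GI01}.

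\subsection*{Notation}
We write $[m]=\{1,\dots,m\}$ and $\tmin=\min(t_a,t_b)$. The symbol $\log$ denotes the base-2 logarithm, $\ind[\cdot]$ an indicator, and $\langle\cdot,\cdot\rangle$ the inner product of bit strings modulo 2. A path carries a symbol of $\Sigma=\bset^\len\cup\{\bot\}$, which is either a \emph{packet} or the idle symbol $\bot$. For a \emph{word} $x\in\Sigma^n$, $\supp x$ is the set of paths that are not idle, and $x|_B$ is the restriction of $x$ to $B\subseteq[n]$.

\section{Preliminaries}
We need two facts about distributions with prescribed low-order moments. The first gives two distributions that are nearly the constants $0$ and $1$ but have equal moments \cite{Sp08,BT15}.

\begin{lemma}\label{lem-moments}
Let $d\ge1$ and $L\ge6$ be integers, and let $\Lambda=\{Li^2: i\in[d]\}$. There are distributions $\pi_0$ on $\{0\}\cup\Lambda$ and $\pi_1$ on $\{1\}\cup\Lambda$ with the same first $d$ moments, such that $\pi_0(0)\ge1-4/L$ and $\pi_1(1)\ge1-4/L$.
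\end{lemma}

The second is a standard use of truncated inclusion--exclusion.

\begin{lemma}\label{lem-few}
Let $m,d\ge1$. Let $Y$ be a random variable with finitely many values, some of which are called exceptional. Suppose $Y$ is exceptional with probability at most $1/m$. Then there are $d$-wise independent copies $Y_1,\dots,Y_m$ of $Y$ of which, with probability one, at most $d$ are exceptional.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app-prelim}.

\section{Problem Description}

\subsection{Multipath setting abstraction}
An $(n,t_a,t_b,t_e,\len)$-multipath setting \cite{AS14} has integer parameters $1\le t_a,t_b,t_e\le n$ and $\len\ge1$. A protocol runs for $N$ intervals, and a fixed public schedule names Alice or Bob as the speaker of each. A \emph{round} is a maximal run of intervals with the same speaker.

In interval $i$ the speaker sends a word $X_i$ from the set $\XX_i$ of words that use at least one path and at most the speaker's limit, $t_a$ or $t_b$. Beforehand, the other party chooses a set of paths within its own limit, and Eve chooses a set of $t_e$ paths. Each of them sees $X_i$ restricted to the chosen set. Nobody sees where anybody else listens, and all choices may depend on the chooser's past observations. The parties have independent private randomness and can sample exactly from any finite distribution.

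\subsection{PS-PMT protocol and capacity: definition}
Alice holds a message $S\in\bset^k$, and Bob outputs $\hat S\in\bset^k$.

\begin{definition}[PS-PMT protocol]
A protocol with $N$ intervals is a $(k,N,\delta)$-PS-PMT protocol if
\begin{itemize}
\item $\Pr(\hat S\ne s\mid S=s)\le\delta$ for every $s\in\bset^k$, and
\item for every strategy of Eve, the distribution of her view given $S=s$ is the same for all $s$.
\end{itemize}
\end{definition}

This is Definition~1 of \cite{AS14} with $\epsilon=0$.

\begin{definition}[PS-capacity]
The PS-capacity $\Tps$ is the supremum of $\liminf_i k_i/N_i$ over all sequences of $(k_i,N_i,\delta_i)$-PS-PMT protocols with $k_i\to\infty$ and $\delta_i\to0$. It is $0$ if there is no such sequence.
\end{definition}

Rates in \cite{AS14} are measured per communicated bit. An interval carries between $\len$ and $\max(t_a,t_b)\len$ bits, so in that unit the capacity lies between $\Tps/(\max(t_a,t_b)\len)$ and $\Tps/\len$.

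\subsection{Perfect secrecy as a linear condition}
Let $V_i$ be the real linear span of the functions on $\XX_i$ that depend on at most $t_e$ paths. Let $V=V_1\otimes\dots\otimes V_N$. It is a space of functions of the transcript $X=(X_1,\dots,X_N)$.

\begin{lemma}\label{lem-linear}
The following are equivalent:
\begin{itemize}
\item[(a)] the protocol is perfectly secret;
\item[(b)] it is perfectly secret against every fixed sequence of sets of Eve;
\item[(c)] for every $G\in V$, the value $\Ex[G(X)\mid S=s]$ does not depend on $s$.
\end{itemize}
Moreover, if the limit of the speaker of interval $i$ is at most $t_e$, then $V_i$ contains all functions on $\XX_i$.
\end{lemma}

By the last statement, a party with at most $t_e$ paths is in effect speaking in public. The next lemma allows us to design protocols with constant error.

\begin{lemma}\label{lem-amplify}
Suppose a perfectly secret protocol uses $N$ intervals, and the channel from $S$ to $\hat S$ that it induces has Shannon capacity $\Gamma$. Then $\Tps\ge\Gamma/N$, and this bound is achieved without increasing the number of rounds.
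\end{lemma}

Both lemmas are proved in Appendix~\ref{app-linear}.

\section{A three-round PS-PMT scheme}\label{sec-scheme}
The scheme has two blocks. A \emph{tagged table} gives a key to a reader of one entry and hides it from a reader of $d$ entries. A \emph{mask system} delivers the table over the paths.

\subsection{Tagged tables}

\begin{lemma}\label{lem-table}
Let $k,d\ge1$ be integers, let $0<\delta<1$, and put $M=\lceil 2(d+1)^4/\delta\rceil$. There are integers $U$ and $r$ with $2^k\le U<r\le 2^{k+2}M^2$, and jointly distributed
\[
\text{entries }\ Y_j=(\tau_j,w_j)\in\{0,\dots,U\}\times\bset^k\ \ (j\in[r])
\qquad\text{and keys }\ K_0,\dots,K_U\in\bset^k,
\]
with the following properties. Let $J$ be uniform in $[r]$ and independent of the entries and keys, and let $K=K_{\tau_J}$. Then
\begin{itemize}
\item[(i)] $\Pr(w_J\ne K)\le\delta$;
\item[(ii)] for every $D\subseteq[r]$ with $|D|\le d$, the key $K$ is uniform and independent of $\big(\tau_J,(Y_j)_{j\in D}\big)$.
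\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-table}.
\end{proof}

Property (ii) is exact, although $J\in D$ has positive probability. Also $k\ge\log r-O(\log(2d/\delta))$, so the key captures almost all of the entropy of $J$. This is what lets the scheme reach capacity. We encode an entry by $\ell=2\lceil\log r\rceil$ bits.

\subsection{Mask systems}
Alice will send independent uniform packets $x=(x_{i,u})_{i\in[N],u\in[m]}$ on $m\le t_a$ fixed paths during $N$ intervals.

\begin{definition}[Mask system]\label{def-mask}
An $(r,\ell,d)$-mask system of length $N$ on $m$ paths consists of sets $B_i(j)\subseteq[m]$ of size at most $t_b$ and $\mathbb F_2$-linear maps $x\mapsto f_j(x)\in\bset^\ell$, for $i\in[N]$ and $j\in[r]$, such that
\begin{itemize}
\item[(i)] $f_j$ depends only on the packets $x_{i,u}$ with $u\in B_i(j)$;
\item[(ii)] if more than $d$ of the strings $v_1,\dots,v_r\in\bset^\ell$ are nonzero, then the linear form $\sum_j\langle v_j,f_j(x)\rangle$ depends on more than $t_e$ packets of some one interval.
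\end{itemize}
\end{definition}

We give one construction for long packets and one for packets of any length.

\begin{lemma}\label{lem-mask}
Let $t_e<t_a$.
\begin{itemize}
\item[(a)] If $t_b\le t_e$, $r\le2^{\kappa N-1}$ and $r\ell\le\len$, there is an $(r,\ell,t_aN)$-mask system of length $N$ on $t_a$ paths.
\item[(b)] Let $m=t_e+1$ and $\rho=(1-2^{-\len})^m$. For all $r$ and $\ell$, there is an $(r,\ell,\lceil m\ln(2m)\rceil)$-mask system of length $\lceil2r\ell/\rho\rceil$ on $m$ paths in which every $B_i(j)$ is a single path.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app-mask}.
\end{proof}

\subsection{The scheme}
Fix $k,d,\delta$, the resulting $r$ and $\ell$, and a public $(r,\ell,d)$-mask system of length $N$. To \emph{announce} a string means to send it over path 1, where the other party listens.

\ihdr{Three-round PS-PMT scheme $\FF$}
\begin{itemize}
\item[(i)] \emph{Table delivery.} Alice samples the entries and keys of Lemma~\ref{lem-table}. Bob picks $J\in[r]$ uniformly. Alice sends uniform packets $x$ for $N$ intervals, while Bob listens on $B_1(J),\dots,B_N(J)$. She then announces $C_j=Y_j\oplus f_j(x)$ for all $j\in[r]$.
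\item[(ii)] \emph{Tag.} Bob computes $(\tau_J,w_J)=C_J\oplus f_J(x)$ and announces $\tau_J$.
\item[(iii)] \emph{Encryption.} Alice announces $S\oplus K_{\tau_J}$. Bob outputs $\hat S=S\oplus K_{\tau_J}\oplus w_J$.
\end{itemize}

\begin{proposition}\label{prop-scheme}
The scheme $\FF$ is a $(k,N',\delta)$-PS-PMT protocol with $N'\le N+\lceil r\ell/\len\rceil+2\lceil\ell/\len\rceil$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-scheme}.
\end{proof}

\section{PS-PMT in the general multipath setting}

\subsection{Connectivity and round complexity}

\begin{theorem}\label{thm-conn}
The following hold in every $(n,t_a,t_b,t_e,\len)$-multipath setting.
\begin{itemize}
\item[(i)] If $t_e\ge t_a$, then Bob's output is independent of the message in every perfectly secret protocol. Hence $\Tps=0$.
\item[(ii)] If $t_e<t_a$, then with $m=t_e+1$ and an absolute constant $c_0>0$,
\[
\Tps\ \ge\ \frac{c_0\,(1-2^{-\len})^m}{m^8\log^9 m}\ >\ 0 .
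\]
This is achieved in three rounds, with Bob using one path at a time. The factor $(1-2^{-\len})^m$ is at least $1/4$ when $2^\len>t_e$.
\item[(iii)] If $t_e\ge t_b$, then Bob's output is independent of the message in every perfectly secret protocol with at most two rounds.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-conn}.
\end{proof}

\subsection{Capacity}

\bhdr{Upper bound on all PS-PMT rates}
We describe an idealized eavesdropper by functions $g_{R,y}$. The value $g_{R,y}(x)$ is the probability that, when Alice sends $x$, this eavesdropper reports that the paths in $R$ carry $y$. She need not be realizable, and her reports may be false. It is enough that the functions lie in Eve's span, and that her reports are often true and cover Bob.

\begin{lemma}\label{lem-cover}
Let $t_b\le t_e$ and $p>0$. For $R\subseteq[n]$ and $y\in\Sigma^R$, let $g_{R,y}$ be a nonnegative function on Alice's words that is a linear combination of functions of at most $t_e$ paths. Suppose that for every word $x$ of Alice and every $B\subseteq[n]$ with $|B|\le t_b$,
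\begin{equation}\label{eq-cover}
\sum_{R,y}g_{R,y}(x)\le1\qquad\text{and}\qquad\sum_{R\supseteq B}g_{R,\,x|_R}(x)\ge p .
\end{equation}
Then every $(k,N,\delta)$-PS-PMT protocol satisfies $2^k(1-\delta)\le p^{-N}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-cover}.
\end{proof}

For $t_a=n$ we let $R$ be a uniformly random set of $t_e$ paths. For $t_a<n$ we let $R$ contain a fraction of order $t_e/t_a$ of \emph{all} the paths. This may be far more than Eve can read, but few of these paths are active. Combining the resulting bounds with the scheme $\FF$ gives our main theorem.

\begin{theorem}\label{thm-cap}
Let $t_b\le t_e<t_a$, and let $\kappa$ be given by \eqref{eq-kappa}.
\begin{itemize}
\item[(i)] As $\len\to\infty$, three-round protocols achieve
\[
\Tps\ \ge\ \kappa-O\Big(\frac{\log\log\len}{\log\len}\Big),
\]
where the implied constant depends only on $t_a$, $t_b$ and $t_e$.
\item[(ii)] If $t_a=n$, every $(k,N,\delta)$-PS-PMT protocol with $\delta<1$ satisfies $k\le\kappa N+\log\frac1{1-\delta}$. Hence $\Tps\le\kappa$ for every $\len$, and $\lim_{\len\to\infty}\Tps=\kappa$.
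\item[(iii)] For every $n\ge t_a$, every such protocol satisfies $k\le(\kappa+4t_b)N+\log\frac1{1-\delta}$. Hence $\Tps\le\kappa+4t_b$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app-cap}.
\end{proof}

Part (ii) is a strong converse: at any rate above $\kappa$, perfect secrecy forces $1-\delta$ to decay exponentially in $N$.

\bhdr{The remaining range}
When both parties are better connected than Eve, allowing errors adds only a bounded number of bits per interval to what secret sharing achieves.

\begin{proposition}\label{prop-easy}
For fixed $n,t_a,t_b,t_e$ with $t_e<\tmin$, we have $\Tps=(\tmin-t_e)\len+O(1)$ as $\len\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-easy}.
\end{proof}

There are thus three regimes. The PS-capacity grows linearly in $\len$ for $t_e<\tmin$. It is positive and bounded for $t_b\le t_e<t_a$. It is zero for $t_e\ge t_a$.

\subsection{Perfect secrecy over other channels}
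Consider a memoryless channel with finite input alphabet $\XX$ and finite output alphabets. Bob's output is drawn from $W(y|x)$. At each use Eve adaptively picks a channel $W_e(z|x)$ from a nonempty finite family. The two outputs are independent given the input. Alice and Bob may also talk over a noiseless public channel, on a fixed schedule.

Let $V_E$ be the linear span of the functions $x\mapsto W_e(z|x)$. Call $x$ and $x'$ equivalent if $W(\cdot|x)=W(\cdot|x')$, and let $\mathcal A$ be the space of functions that are constant on equivalence classes. This is the algebra generated by the functions $x\mapsto W(y|x)$.

\begin{theorem}\label{thm-general}
If $\mathcal A\subseteq V_E$, then Bob's output is independent of the message in every perfectly secret protocol. Otherwise, three-round protocols transmit at a positive rate with perfect secrecy and vanishing error.
\end{theorem}
\begin{proof}
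See Appendix~\ref{app-general}.
\end{proof}

For example, perfect secrecy is impossible if Eve has a binary symmetric channel of positive capacity, as in Maurer's example \cite{Ma93}. It is possible if Bob and Eve have independent copies of one channel with three inputs, a binary output and three different biases.

\section{Practical Consideration}
Two scenarios are examined in \cite{AS14}. One is a radio link with $n=70$, $t_a=t_b=4$ and $t_e=35$. The other is a network with $n=10$, $t_a=2$, $t_b=10$ and $t_e=8$. Both have $t_e\ge t_a$, so by Theorem~\ref{thm-conn} some leakage is unavoidable in both.

The answer changes when the sender is well connected. If the radio sender is a base station that uses all 70 channels, perfect secrecy is possible and $\kappa\approx4.13$. In the reverse direction of the network, where $t_a=10$ and $t_b=2$, it is possible and $\kappa=\log(45/28)\approx0.68$.

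These figures are limits for long packets. Our convergence bound is slow and our constants are large, so we do not propose $\FF$ for deployment. The upper bounds apply at every $\len$, and they show that perfect secrecy is inherently expensive in this range. For fixed $t_b\le t_e<t_a$ the rate per communicated bit is $\Theta(1/\len)$, whereas the rates of \cite{AS14} with vanishing leakage tend to $1-t_e/n$.

\section{Conclusion and Future Work}
Against a passive eavesdropper, perfect secrecy with vanishing error is possible in the multipath setting exactly when the sender has more paths than the eavesdropper. When $t_b\le t_e<t_a=n$, the capacity converges to $\kappa$ as the packets grow.

Three questions remain. The first is the exact limit for $t_a<n$, where Bob may learn something from idle paths and our bounds differ by $4t_b$. The second is whether rates within $\eta$ of $\kappa$ can be reached with $\len$ polynomial in $1/\eta$. The third is what survives against an adversary who can modify packets, since our argument relies on Bob's replies having exactly the prescribed distribution.

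\appendix

\section{Proofs of Lemmas \ref{lem-moments} and \ref{lem-few}}\label{app-prelim}

\bhdr{Lemma \ref{lem-moments}}
Let $\Omega=\{0,1\}\cup\Lambda$, a set of $d+2$ points. For $z\in\Omega$ put
\[
\omega(z)=\frac{L^d(d!)^2}{\prod_{z'\in\Omega\setminus\{z\}}(z'-z)} .
\]
For a polynomial $P$, the sum $\sum_z\omega(z)P(z)$ is a constant multiple of the divided difference of $P$ on $\Omega$. It therefore vanishes when $\deg P\le d$.

We have $\omega(0)=1$ and $\omega(1)=-\prod_{i\in[d]}\frac{Li^2}{Li^2-1}\le-1$. For $i\in[d]$, the identity
\[
\prod_{j\in[d]\setminus\{i\}}|j^2-i^2|=\frac{(d-i)!\,(d+i)!}{2i^2}
\]
gives
\[
|\omega(Li^2)|=\frac{2}{Li^2-1}\cdot\frac{(d!)^2}{(d-i)!\,(d+i)!}\le\frac{2}{(L-1)i^2}.
\]
Hence $\sum_{z\in\Lambda}|\omega(z)|\le\frac{\pi^2}{3(L-1)}\le\frac4L$, because $L\ge6$.

Taking $P=1$ shows that the positive and negative parts of $\omega$ have the same total mass. By the last bound this mass is at most $1+4/L$. Normalize the two parts to obtain $\pi_0$ and $\pi_1$. Their first $d$ moments agree, and both $\pi_0(0)$ and $\pi_1(1)$ are at least $1/(1+4/L)\ge1-4/L$. \qed

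\bhdr{Lemma \ref{lem-few}}
Let $\gamma\le1/m$ be the probability that $Y$ is exceptional. For $I\subseteq[m]$ with $|I|\le d$ put
\[
p(I)=\sum_{I'\supseteq I,\ |I'|\le d}(-1)^{|I'\setminus I|}\gamma^{|I'|}
=\gamma^{|I|}\sum_{i=0}^{d-|I|}(-1)^i\binom{m-|I|}{i}\gamma^i .
\]
Since $m\gamma\le1$, the terms of the alternating sum do not increase in absolute value, so $p(I)\ge0$. Exchanging the order of summation gives $\sum_{I\supseteq I_0}p(I)=\gamma^{|I_0|}$ whenever $|I_0|\le d$. Thus $p$ is a distribution on sets of size at most $d$, and the events $i\in I$ are $d$-wise independent with probability $\gamma$ each.

Draw $I$ from $p$. Then draw the $Y_i$ independently from the law of $Y$, conditioned to be exceptional for $i\in I$ and not exceptional for $i\notin I$. \qed

\section{Proofs of Lemmas \ref{lem-linear} and \ref{lem-amplify}}\label{app-linear}

\bhdr{Lemma \ref{lem-linear}}
Clearly (a) implies (b). For the converse, fix Eve's coins. She is passive, so the law of $X$ does not depend on her strategy. A view $(E_i,z_i)_{i\le N}$ either is inconsistent with her strategy or has probability
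\[
\Pr\big(X_i|_{E_i}=z_i\text{ for all }i\mid S=s\big).
\]
By (b) this does not depend on $s$. The indicators of these events span $V$, so (b) and (c) are equivalent.

Now let the speaker's limit be at most $t_e$. For $y\in\XX_i$, the function $x\mapsto\ind[x\text{ agrees with }y\text{ on }\supp y]$ belongs to $V_i$. Order the words by the size of their support. The matrix of values of these functions is then triangular with unit diagonal, so they span all functions on $\XX_i$. \qed

\bhdr{Lemma \ref{lem-amplify}}
Take codes of any rate below $\Gamma$, with vanishing maximal error, for the induced channel. Send each code symbol by an independent copy of the protocol. Run the first rounds of all copies, then all second rounds, and so on. Against a fixed sequence of sets, Eve's views of the copies are independent given the codeword, and none of their laws depends on it. By Lemma~\ref{lem-linear} the combined protocol is perfectly secret. \qed

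\section{Proof of Lemma \ref{lem-table}}\label{app-table}
Put
\[
Q=2^k,\qquad L=4QM,\qquad U=ML/2=2QM^2,\qquad r=U+d^2(d+1)^2L .
\]
The choice of $M$ gives
\begin{equation}\label{eq-slack}
(d+1)^4L\le\delta U .
\end{equation}
In particular $Q\le U<r\le2U=2^{k+2}M^2$.

A \emph{count vector} $\nu$ assigns a nonnegative integer $\nu(w)$ to each $w\in\bset^k$. Write $|\nu|=\sum_w\nu(w)$. Let $e_s$ be the count vector that is $1$ at $s$ and $0$ elsewhere.

\ihdr{Step 1: count vectors with equal moments}
Take $\pi_0$ and $\pi_1$ from Lemma~\ref{lem-moments}. For $s\in\bset^k$ define a distribution $\mu_s$ on count vectors as follows. The coordinate $\nu(s)$ has law $\pi_1$. Independently of it, the other $Q-1$ coordinates are $d$-wise independent with law $\pi_0$, and at most $d$ of them are nonzero. Lemma~\ref{lem-few} provides such coordinates, since $4/L\le1/Q$. Then:
\begin{itemize}
\item[(A)] Each monomial of degree at most $d$ in $\nu$ has the same expectation under $\mu_s$ as under $\pi_0^{\otimes Q}$. So this expectation does not depend on $s$.
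\item[(B)] Always $1\le|\nu|\le(d+1)d^2L$.
\item[(C)] The event $\nu\ne e_s$ has probability at most $4Q/L=1/M$, and it implies $|\nu|\ge L$.
\end{itemize}

\ihdr{Step 2: compensating for Bob's choice}
Bob will land on a tag with probability proportional to its number of entries. We cancel this bias in advance. Define a distribution on pairs $(s,\nu)$ by
\begin{equation}\label{eq-tilt}
\sigma(s,\nu)=\frac{\mu_s(\nu)}{ZQ\,|\nu|},
\end{equation}
where $Z$ is the normalizing constant. By (C), $Z\ge1-1/M\ge1/2$.

Call $(s,\nu)$ exceptional if $\nu\ne e_s$. By (C) again, this has $\sigma$-probability at most $1/(ZML)\le1/U$. Lemma~\ref{lem-few} gives $(d+1)$-wise independent pairs $(K_\tau,\nu_\tau)$, $\tau\in[U]$, each with law $\sigma$, of which at most $d+1$ are exceptional.

\ihdr{Step 3: the table}
Form a multiset with $\nu_\tau(w)$ copies of $(\tau,w)$ for each $\tau\in[U]$ and $w\in\bset^k$. By (B) its size is at most $U+(d+1)\cdot(d+1)d^2L=r$. Add copies of $(0,0^k)$ until the size is $r$. Let $Y_1,\dots,Y_r$ be a uniformly random ordering of the multiset. Let $K_0$ be uniform and independent of everything else.

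\bhdr{Reliability}
Each tag $\tau\in[U]$ whose pair is not exceptional contributes the single entry $(\tau,K_\tau)$. So the number of indices $j$ with $w_j\ne K_{\tau_j}$ is always at most
\[
r-U+d+1\le(d+1)^4L\le\delta r,
\]
by \eqref{eq-slack}. This proves (i).

\bhdr{Secrecy}
Fix $D$ with $|D|\le d$, a tag $\tau$, and a sequence $y=(y_j)_{j\in D}$ of entries. Write $Y_D=(Y_j)_{j\in D}$. It suffices to show that
\[
q(s)=\Pr(K_\tau=s,\ \tau_J=\tau,\ Y_D=y)
\]
does not depend on $s$. For $\tau=0$ this holds by the choice of $K_0$. Let $\tau\in[U]$.

Condition on all the pairs $(K_{\tau'},\nu_{\tau'})$. Then $Y_D$ is a sample without replacement from the multiset. Suppose an entry $\xi$ occurs $m_\xi$ times in the multiset and $h_\xi$ times in $y$. Then $Y_D=y$ has conditional probability
\[
P_y=\frac{\prod_\xi m_\xi(m_\xi-1)\cdots(m_\xi-h_\xi+1)}{r(r-1)\cdots(r-|D|+1)} .
\]
Every $m_\xi$, including the number of padding entries, is an affine function of $\nu_1,\dots,\nu_U$. Hence $P_y$ is a polynomial of degree at most $d$ in these vectors. Given also the whole table, $\tau_J=\tau$ has probability $|\nu_\tau|/r$. Therefore
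\[
q(s)=\frac1r\,\Ex\big[\ind[K_\tau=s]\;|\nu_\tau|\;P_y(\nu_1,\dots,\nu_U)\big].
\]

Write a monomial of $P_y$ as $P'(\nu_\tau)\,P''$. Here $P'$ is a monomial of degree at most $d$, and $P''$ involves at most $d$ tags other than $\tau$. By $(d+1)$-wise independence and \eqref{eq-tilt},
\[
\Ex\big[\ind[K_\tau=s]\,|\nu_\tau|\,P'(\nu_\tau)\,P''\big]
=\frac{\Ex[P'']}{ZQ}\sum_\nu\mu_s(\nu)P'(\nu).
\]
By (A) the right side does not depend on $s$. Summing over the monomials proves (ii). \qed

\section{Proof of Lemma \ref{lem-mask}}\label{app-mask}

\bhdr{Part (a)}
Put $d=t_aN$. Choose all $B_i(j)$ independently and uniformly among the $t_b$-subsets of $[t_a]$. Fix $t_e$-subsets $E_1,\dots,E_N$ of $[t_a]$. For a given $j$, the event that $B_i(j)\subseteq E_i$ for all $i$ has probability $2^{-\kappa N}$. So the probability that some choice of $E_1,\dots,E_N$ covers $d+1$ different indices in this way is at most
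\[
\binom{t_a}{t_e}^{N}\big(r2^{-\kappa N}\big)^{d+1}\le2^{t_aN}\,2^{-(d+1)}<1 .
\]
Fix sets for which this does not happen. Then for every $D\subseteq[r]$ with $|D|>d$, some $i$ has $|\bigcup_{j\in D}B_i(j)|>t_e$.

Reserve $r$ disjoint slots of $\ell$ bits in each packet, which is possible since $r\ell\le\len$. Let $f_j(x)$ be the sum of the $j$th slots of the packets $x_{i,u}$ with $i\in[N]$ and $u\in B_i(j)$. Different indices use different slots. Hence $\sum_j\langle v_j,f_j(x)\rangle$ depends on $x_{i,u}$ exactly when $u\in\bigcup_{j:v_j\ne0}B_i(j)$. This gives Definition~\ref{def-mask}(ii).

\bhdr{Part (b)}
Put $d=\lceil m\ln(2m)\rceil$ and $N=\lceil2r\ell/\rho\rceil$. For each $i$ and $j$, independently choose a uniform path $u_{ij}\in[m]$ and a uniform binary $\ell\times\len$ matrix $H_{ij}$. Set
\[
B_i(j)=\{u_{ij}\},\qquad f_j(x)=\sum_{i\in[N]}H_{ij}\,x_{i,u_{ij}} .
\]
Fix $v_1,\dots,v_r$, more than $d$ of which are nonzero, and fix $i$. With probability at least $1-m(1-1/m)^d\ge1/2$, every path equals $u_{ij}$ for some $j$ with $v_j\ne0$. Given such paths, the coefficient vectors
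\[
\sum_{j:\,u_{ij}=u}v_j^{\top}H_{ij}\qquad(u\in[m])
\]
of the $m$ packets are independent and uniform in $\bset^\len$. They are all nonzero with probability $\rho$.

So each interval, independently, satisfies the requirement of Definition~\ref{def-mask}(ii) with probability at least $\rho/2$. A union bound over $(v_1,\dots,v_r)$ bounds the failure probability by $2^{r\ell}e^{-N\rho/2}\le(2/e)^{r\ell}<1$. \qed

\section{Proof of Proposition \ref{prop-scheme}}\label{app-scheme}
The number of intervals follows from the description of $\FF$. Bob can compute $f_J(x)$ by Definition~\ref{def-mask}(i). He errs only if $w_J\ne K$, where $K=K_{\tau_J}$, and this has probability at most $\delta$.

For secrecy, Lemma~\ref{lem-linear} lets us fix Eve's sets. Let $x_E$ be the packets that she sees in the first $N$ intervals, and give her all announcements. Her view is then a function of $(x_E,C,\tau_J,S\oplus K)$, where $C=(C_j)_{j\in[r]}$. The tuple $(x_E,C,\tau_J,K)$ is generated without reference to $S$. It therefore suffices to show that $K$ is uniform and independent of $(x_E,C,\tau_J)$.

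Fix $s$ and $\tau$, and consider the law of the bit string $(x_E,C)$ on the event $\{K=s,\tau_J=\tau\}$. The packets $x$ are independent of the table, the keys and $J$. So the Fourier coefficient of this law at $(\xi,v_1,\dots,v_r)$ is the product
\[
\Ex\Big[(-1)^{\langle\xi,x_E\rangle+\sum_j\langle v_j,f_j(x)\rangle}\Big]\cdot
\Ex\Big[\ind[K=s,\ \tau_J=\tau]\,(-1)^{\sum_j\langle v_j,Y_j\rangle}\Big].
\]
If more than $d$ of the $v_j$ are nonzero, the linear form in the first factor depends on a packet outside $x_E$, and that factor is zero. If at most $d$ are nonzero, the second factor does not depend on $s$, by Lemma~\ref{lem-table}(ii). No Fourier coefficient depends on $s$, so neither does the law. \qed

\section{Proof of Theorem \ref{thm-conn}}\label{app-conn}
We first record the usual product form of a two-party protocol. Let $x$ be a transcript. Let $\alpha_s(x)$ be the probability, over Alice's coins, that she sends her words of $x$ when her message is $s$ and Bob's words are those of $x$. Let $\beta_{s'}(x)$ be the probability, over Bob's coins, that he sends his words of $x$ and outputs $s'$ when Alice's words are those of $x$. Put $\beta=\sum_{s'}\beta_{s'}$. The coins are independent, so
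\begin{equation}\label{eq-product}
\Pr(X=x,\ \hat S=s'\mid S=s)=\alpha_s(x)\beta_{s'}(x),\qquad
\Pr(X=x\mid S=s)=\alpha_s(x)\beta(x).
\end{equation}
Split according to the sequence $\mathbf B=(B_i)$ of sets on which Bob listens:
\begin{equation}\label{eq-split}
\beta_{s'}=\sum_{\mathbf B}\beta_{s',\mathbf B}.
\end{equation}
Each $\beta_{s',\mathbf B}$ is nonnegative. It depends only on Bob's words and on the restrictions $x_i|_{B_i}$ of Alice's words. The functions $\alpha_s$ split in the same way.

\bhdr{Part (i)}
Let $t_a\le t_e$. The splitting of $\alpha_s$ and the last statement of Lemma~\ref{lem-linear} give $\alpha_s\in V$ for all $s$. For two messages $s_1,s_2$, apply Lemma~\ref{lem-linear}(c) to $G=\alpha_{s_1}-\alpha_{s_2}$:
\[
0=\Ex[G\mid S=s_1]-\Ex[G\mid S=s_2]=\sum_x\beta(x)\big(\alpha_{s_1}(x)-\alpha_{s_2}(x)\big)^2 .
\]
Hence $\alpha_{s_1}=\alpha_{s_2}$ wherever $\beta>0$. By \eqref{eq-product}, the law of $\hat S$ does not depend on the message.

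\bhdr{Part (ii)}
Use $\FF$ with $k=1$, $\delta=1/4$, $d=\lceil m\ln(2m)\rceil$ and the masks of Lemma~\ref{lem-mask}(b). Then $r=O(d^8)$ and $\ell=O(\log m)$. The scheme uses $O(r\ell/\rho)=O(m^8\log^9m/\rho)$ intervals, where $\rho=(1-2^{-\len})^m$. It induces a binary symmetric channel with crossover probability at most $1/4$, and Lemma~\ref{lem-amplify} gives the bound. If $2^\len\ge m$, then $\rho\ge(1-1/m)^m\ge1/4$, since $m\ge2$.

\bhdr{Part (iii)}
If Bob speaks in the last round, delete that round. He can still compute the same output, and Eve sees less. We may thus assume that all of Bob's intervals precede all of Alice's. Then $\beta$ depends only on Bob's words.

Let $G_{s'}=\beta_{s'}/\beta$, with value $0$ where $\beta=0$. Since $t_b\le t_e$, equation \eqref{eq-split} and the last statement of Lemma~\ref{lem-linear} give $G_{s'}\in V$. By \eqref{eq-product},
\[
\Pr(\hat S=s'\mid S=s)=\Ex[G_{s'}(X)\mid S=s],
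\]
and by Lemma~\ref{lem-linear}(c) this does not depend on $s$. \qed

\section{Proof of Lemma \ref{lem-cover}}\label{app-cover}
We use the notation of \eqref{eq-product} and \eqref{eq-split}. The index $i$ ranges over Alice's intervals, and $x^{b}$ denotes Bob's words in $x$.

A \emph{report} is a sequence $\mathbf z=(R_i,y_i)_i$ with $y_i\in\Sigma^{R_i}$. Write $\mathbf B\subseteq\mathbf R$ if $B_i\subseteq R_i$ for all $i$. In that case $\beta_{s,\mathbf B}$ can be evaluated from $x^b$ and the reported contents $y_i|_{B_i}$. (Extend Bob's strategy arbitrarily to contents that cannot occur.) Let $\gamma_s(\mathbf z,x^b)$ be the sum of these values over all $\mathbf B\subseteq\mathbf R$. With the convention $0/0=0$, define
\[
G_s(x)=\sum_{\mathbf z}\ \Big(\prod_i g_{R_i,y_i}(x_i)\Big)\,
\frac{\gamma_s(\mathbf z,x^b)}{\sum_{s'}\gamma_{s'}(\mathbf z,x^b)} .
\]
Each summand is a product of functions in the spaces $V_i$ and a function of Bob's words. Since $t_b\le t_e$, Lemma~\ref{lem-linear} gives $G_s\in V$. The first inequality of \eqref{eq-cover} gives $\sum_sG_s\le1$.

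Fix $x$ with $\beta(x)>0$, and keep only the true reports, in which $y_i=x_i|_{R_i}$ for all $i$. For these the denominator is at most $\beta(x)$. Hence
\[
G_s(x)\ \ge\ \sum_{\mathbf B}\frac{\beta_{s,\mathbf B}(x)}{\beta(x)}\ \prod_i\ \sum_{R\supseteq B_i}g_{R,\,x_i|_R}(x_i)\ \ge\ p^N\,\frac{\beta_s(x)}{\beta(x)} .
\]
The last step uses \eqref{eq-cover}, which also implies $p\le1$. By \eqref{eq-product},
\[
\Ex[G_s\mid S=s]\ \ge\ p^N\Pr(\hat S=s\mid S=s)\ \ge\ p^N(1-\delta).
\]
Fix any message $s_0$. By Lemma~\ref{lem-linear}(c),
\[
2^kp^N(1-\delta)\ \le\ \sum_s\Ex[G_s\mid S=s]\ =\ \sum_s\Ex[G_s\mid S=s_0]\ \le\ 1 .
\]
This is the claimed bound. \qed

\section{Proof of Theorem \ref{thm-cap}}\label{app-cap}

\bhdr{Part (i)}
For large $\len$ put
\[
N=\Big\lfloor\frac{\log\len}{2\kappa}\Big\rfloor,\qquad d=t_aN,\qquad\delta=\frac1N,\qquad
M=2N(d+1)^4,\qquad k=\lfloor\kappa N-3-2\log M\rfloor .
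\]
Then $k=\kappa N-O(\log N)$. The table of Lemma~\ref{lem-table} has $r\le2^{k+2}M^2\le2^{\kappa N-1}$ entries, each of $\ell\le2\kappa N$ bits. So
\[
r\ell\le\kappa N\,2^{\kappa N}\le2^{2\kappa N}\le\len ,
\]
and Lemma~\ref{lem-mask}(a) applies. By Proposition~\ref{prop-scheme}, $\FF$ is perfectly secret, has error at most $1/N$, and uses at most $N+3$ intervals. By Fano's inequality the induced channel has capacity at least $(1-1/N)k-1$. Lemma~\ref{lem-amplify} gives
\[
\Tps\ \ge\ \frac{(1-1/N)k-1}{N+3}\ =\ \kappa-O\Big(\frac{\log N}{N}\Big),
\]
which is the claimed bound.

\bhdr{Part (ii)}
Take $g_{R,y}(x)=\ind[x|_R=y]/\binom{n}{t_e}$ if $|R|=t_e$, and $g_{R,y}=0$ otherwise. Then \eqref{eq-cover} holds with
\[
p=\frac{\binom{n-t_b}{t_e-t_b}}{\binom{n}{t_e}}=\frac{\binom{t_e}{t_b}}{\binom{n}{t_b}}=2^{-\kappa}.
\]
Lemma~\ref{lem-cover} gives the bound on $k$, and part (i) then gives the limit.

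\bhdr{Part (iii)}
Write $a=t_a$, $b=t_b$ and $t=t_e$. Put $\phi=t/(6a)$. Let $P_0$ be the law of a random set $R\subseteq[n]$ that contains each path independently with probability $\phi$.

For even $h\ge0$ let $F_h(z)=(z-1)(z-2)\cdots(z-h)/h!$, with $F_0=1$. Then $F_h(0)=1$, and $F_h(z)=\binom{z-1}{h}$ for integers $z\ge1$. So for all integers $z\ge0$,
\begin{equation}\label{eq-bonf}
0\le F_h(z)\le\ind[z=0]+\binom{z}{h+1}.
\end{equation}
For $0\le u\le t$, let $h_u$ be the largest even integer not exceeding $t-u$.

Let $y\in\Sigma^R$ have support $I$. If $|I|>t$, put $g_{R,y}=0$. Otherwise put
\[
g_{R,y}(x)=\frac23\,P_0(R)\;\ind\big[x|_I=y|_I\big]\;F_{h_{|I|}}\big(|\supp x\cap(R\setminus I)|\big).
\]
The argument of $F_{h_{|I|}}$ is a sum of functions of single paths. So $g_{R,y}$ is a linear combination of functions of at most $|I|+h_{|I|}\le t$ paths. It is nonnegative by \eqref{eq-bonf}.

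Fix a word $x$ of Alice and let $m=|R\cap\supp x|$. Under $P_0$ this is a binomial variable with at most $a$ trials and success probability $\phi$.

\ihdr{Total weight}
For each $R$, a nonzero term $g_{R,y}(x)$ has $I\subseteq R\cap\supp x$, and $y$ is determined by $I$. By \eqref{eq-bonf},
\[
\sum_{R,y}g_{R,y}(x)\le\frac23\,\Ex\Big[1+\sum_{u=0}^{\min(t,m)}\binom mu\binom{m-u}{h_u+1}\Big].
\]
Let $j=u+h_u+1$, so $j\in\{t,t+1\}$. The $u$th term equals $\binom mj\binom ju$. The sum over $u$ is therefore at most $2^t\binom mt+2^{t+1}\binom m{t+1}$. Since $\Ex\binom mj\le(t/6)^j/j!$, its expectation is at most
\[
\frac{(t/3)^t}{t!}+\frac{(t/3)^{t+1}}{(t+1)!}\ \le\ \frac43\cdot\frac{(t/3)^t}{t!}\ \le\ \frac49 .
\]
The last step holds because $(t/3)^t/t!$ equals $1/3$ at $t=1$, and its successive ratios $(1+1/t)^t/3$ are below $1$. The total weight is at most $\frac23\cdot\frac{13}9<1$.

\ihdr{Coverage}
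A true report has $g_{R,x|_R}(x)=\frac23P_0(R)\ind[m\le t]$. So for $|B|\le b$,
\[
\sum_{R\supseteq B}g_{R,\,x|_R}(x)\ \ge\ \frac23\,\phi^b\,\Pr\big(\mathrm{Bin}(a,\phi)\le t-b\big).
\]
If $t\ge2b$, the last probability is at least $2/3$ by Markov's inequality, since the mean is $t/6$. If $t<2b$, it is at least
\[
(1-\phi)^a\ge(5/6)^{t}\ge(2/3)^b,
\]
where we used $1-\phi\ge(5/6)^{6\phi}$ for $0\le\phi\le1/6$. In both cases \eqref{eq-cover} holds with $p=\frac23\big(\frac{t}{9a}\big)^b$.

Finally, $\kappa=\sum_{i=0}^{b-1}\log\frac{a-i}{t-i}\ge b\log\frac at$. Hence
\[
\log\frac1p\le\kappa+b\log9+\log\frac32\le\kappa+4b ,
\]
and Lemma~\ref{lem-cover} completes the proof. \qed

\section{Proof of Proposition \ref{prop-easy}}\label{app-easy}
For $2^\len\ge2\tmin-t_e$, polynomial ramp secret sharing on $\tmin$ fixed paths sends $(\tmin-t_e)\len$ bits per interval with no error and no leakage \cite[Proposition 1]{AS14}.

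For the upper bound, let $S$ be uniform and consider a party whose limit is $\tmin$. Let $B_i$ be the set of paths on which it speaks or listens in interval $i$, padded to size $\tmin$ by a fixed rule. Let $I=(B_i,X_i|_{B_i})_{i\le N}$.

The value of $I$ determines all words of this party and all that it hears. So each event $I=\iota$ is the intersection of an event about Alice's message and coins with an event about Bob's coins. It follows that $S$ and $\hat S$ are independent given $I$. Hence some function of $I$ equals $S$ with probability at least $1-\delta$.

In each interval, let Eve pick a uniform set of $\tmin$ paths, listen to $t_e$ of them, and guess the contents of the others uniformly from $\Sigma$. Given any execution, she reproduces $I$ with probability $p^N$, where
\[
1/p=\binom{n}{\tmin}(2^\len+1)^{\tmin-t_e}.
\]
She therefore guesses $S$ with probability at least $p^N(1-\delta)$. By perfect secrecy her success probability is $2^{-k}$. Thus $\Tps\le\log(1/p)=(\tmin-t_e)\len+O(1)$. \qed

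\section{Proof of Theorem \ref{thm-general}}\label{app-general}

\bhdr{Necessity}
Let $x$ be the sequence of $N$ channel inputs and $\zeta$ the public transcript. As in \eqref{eq-product}, the probability of $(x,\zeta)$ and of output $s'$, given the message $s$, is $\alpha_s(x,\zeta)\beta_{s'}(x,\zeta)$. The factor $\beta_{s'}$ now also averages over Bob's channel. So it depends on each $x_i$ only through its equivalence class.

Put $\beta=\sum_{s'}\beta_{s'}$ and $G_{s'}=\beta_{s'}/\beta$, with $0/0=0$. For each $\zeta$ we have $G_{s'}(\cdot,\zeta)\in\mathcal A^{\otimes N}\subseteq V_E^{\otimes N}$.

Let Eve use fixed channels $e_1,\dots,e_N$. By conditional independence, she sees $(z,\zeta)$ with probability
\[
\sum_x\alpha_s(x,\zeta)\,\beta(x,\zeta)\prod_iW_{e_i}(z_i|x_i).
\]
This does not depend on $s$. By linearity the same holds when the product is replaced by $G_{s'}(x,\zeta)$. Summing over $\zeta$ shows that $\Pr(\hat S=s'\mid S=s)$ does not depend on $s$.

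\bhdr{Sufficiency}
Choose a function $h$ from Bob's outputs to $[0,1]$ such that $f(x)=\sum_yW(y|x)h(y)$ takes different values on different classes. This excludes only finitely many hyperplanes of functions $h$. Cauchy matrices are nonsingular, so the functions $1/(\theta+f)$ with $\theta>0$ span $\mathcal A$. As $\mathcal A\not\subseteq V_E$, some $\theta>0$ has $1/(\theta+f)\notin V_E$. Hence there is $\psi:\XX\to[-1,1]$ with
\[
\sum_x\psi(x)g(x)=0\ \text{ for all }g\in V_E,\qquad\text{and}\qquad\sum_x\frac{\psi(x)}{\theta+f(x)}>0 .
\]

To send a bit $S$, the parties proceed as follows.
\begin{itemize}
\item[(i)] Alice sends $x$ with probability proportional to $1/(\theta+f(x))$.
\item[(ii)] On receiving $y$, Bob privately sets $w=0$ with probability $\frac{\theta}{1+\theta}$, sets $w=1$ with probability $\frac{h(y)}{1+\theta}$, and otherwise rejects. He announces only whether he rejected.
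\item[(iii)] If he rejected, Alice announces $0$ and Bob outputs a random bit. Otherwise Alice draws a bit $K$ with $\Pr(K=0\mid x)=(1+\psi(x))/2$ and announces $S\oplus K$. Bob outputs $S\oplus K\oplus w$.
\end{itemize}

Given $x$, Bob accepts with probability $(\theta+f(x))/(1+\theta)$. So $x$ is uniform given acceptance. Given $x$ and acceptance, Eve's output still has law $W_e(\cdot|x)$. Since $\psi$ is orthogonal to $V_E$, the bit $K$ is then uniform and independent of her output. The protocol is therefore perfectly secret.

Given acceptance, we have $\Ex[(-1)^K]=0$ and $\Pr(w=0\mid x)=\theta/(\theta+f(x))$. Hence
\[
\Ex\big[(-1)^{K\oplus w}\big]=\frac{2\theta}{|\XX|}\sum_x\frac{\psi(x)}{\theta+f(x)}>0 .
\]
The induced channel is thus binary symmetric with crossover probability below $1/2$. Run independent copies in parallel on a codeword, as in Lemma~\ref{lem-amplify}. The reduction from adaptive to fixed choices of Eve is the same as in Lemma~\ref{lem-linear}. This gives a positive rate with perfect secrecy and vanishing error. \qed

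\end{document}
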